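# Off-Policy Evaluation of Slate Policies without Logged Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation for slate bandits with additive rewards, when the logging policy factorizes over $K$ slots given a context, but the context is missing from the logs. The context takes $m$ values, and we assume no separation or rank condition on them. We show that two models producing the same logs agree on the effects of all but $2m-2$ slots, so the value of a target policy is determined to within $4(m-1)/K$. Both numbers are sharp. For a known logging policy, we find the minimax risk up to factors that depend only on $m$. It is $\min\{1,\,K^{-2}+KM\,n^{-1/(2m-1)}\}$, where $n$ is the sample size and $M$ is the arithmetic mean of the slot-level divergences between the logging and target policies. The optimal estimator combines pseudoinverse (PI) weights through a double-elimination tournament among the contexts. For an unknown logging policy, a sample size polynomial in $K$ still suffices.

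## 1 Introduction

Recommendation pages are often assembled slot by slot, with an independent random choice in each slot given the user's context. This structure makes off-policy evaluation (OPE) practical. For additive rewards, the PI estimator of Swaminathan et al. (2017) has variance linear in the number of slots. Vlassis et al. (2021a) lowered its Bayes risk with a control variate that depends on slot-level divergences, and Vlassis et al. (2021b) optimized such control variates from data.

These estimators need each record to carry its context, or the propensities computed from it. We ask what can be done when the logs contain only slates and rewards, for example because user segments were removed for privacy. Ignoring the context fails badly. Take two equally likely contexts that show a given action in each slot with probabilities $1/4$ and $3/4$, and let the reward indicate the second context. For the policy that always shows that action, PI with the marginal propensities has bias $K/4$. On the other hand, a slate carries information about the context that generated it. The difficult case is that of contexts too similar to be told apart, yet different enough to bias PI.

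The closest work is on causal inference with multiple causes, where Wang and Blei (2019) proposed to reconstruct a confounder from conditionally independent treatments. D'Amour (2019) showed that this does not identify effects in general. Existing guarantees for a discrete confounder require its values to be distinguishable. Gordon et al. (2023) assume separated variables. Adams and Hansen (2024) assume a separation that diverges with the number of treatments. Saha et al. (2026) assume linearly independent component distributions in three views. Rates without separation are known for estimating a mixing distribution (Heinrich and Kahn, 2018; Wu and Yang, 2020), and the exponent $2m-1$ is familiar from that problem.

We remove the distinguishability assumption. To our knowledge, these are the first sharp identification bound and the first minimax rate for a policy value in this setting. With logged contexts, PI reaches error $\epsilon$ from order $KM/\epsilon^2$ samples. Without them, and for $\epsilon$ above the identification limit, the worst-case sample complexity is of order $(KM/\epsilon^2)^{2m-1}$.

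## 2 Notation and setup

A slate $A=(A^1,\dots,A^K)$ has $d_k$ available actions in slot $k$. The context $X$ equals $x\in[m]$ with unknown probability $w_x$, where $m\ge2$. The logging policy is $\mu(a|x)=\prod_k\mu_k(a^k|x)$, with all factors positive. The reward $R$ is Bernoulli with rate

$$p_x(a)=\frac1K\sum_{k=1}^K\phi_k(a^k,x),\qquad \phi_k\in[0,1].$$

Thus no slot dominates the reward, as in the simulations of Vlassis et al. (2021a). Some such condition is needed, since a single confounded slot could otherwise carry the whole effect. The context itself may move the reward across all of $[0,1]$.

We observe i.i.d. pairs $(a_i,r_i)_{i=1}^n$. The target policy $\pi$ does not depend on the context and has slot marginals $\pi_k$. Its value is $v_\pi=\sum_xw_xv_x$, where $v_x=\mathbb E_\pi[p_x]$.

We write $\mathbb E_x$, $\mathrm{Var}_x$, $\mathrm{Cov}_x$ for moments under $\mu(\cdot|x)$, and set $\tilde\phi_k(\cdot,x)=\phi_k(\cdot,x)-\mathbb E_x[\phi_k(A^k,x)]$. The *effect* of slot $k$ is the function $\tau_k(j)=\sum_xw_x\tilde\phi_k(j,x)\in[-1,1]$. Then

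$$v_\pi=\mathbb E[R]+\frac1K\sum_k\sum_j\pi_k(j)\tau_k(j).\tag{1}$$

Define

$$Y_{k,x}=\frac{\pi_k(A^k)}{\mu_k(A^k|x)},\qquad \alpha_k=\max_{x,z}\mathbb E_z[Y_{k,x}^2]-1,\qquad M=\frac1K\sum_k\alpha_k,\qquad \Sigma=K(1+M).$$

With one context, the $\alpha_k$ are the $\chi^2$-divergences of Vlassis et al. (2021a). If $X$ were logged, PI would average $R\,\big(1+\sum_k(Y_{k,X}-1)\big)$ and have mean squared error (MSE) at most $\Sigma/n$.

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $m$.

## 3 What the logs identify

We start from a dimension count, which Gordon and Schulman (2021) used for Hadamard products of vectors. We need it in a general algebra. A product of subspaces means the span of the products of their elements, and $\mathbb R[V]$ is the algebra generated by $V$.

**Lemma 1.** *Let $V_1,\dots,V_K$ be subspaces containing $1$ in a commutative real algebra of dimension $N$. Suppose a nonzero linear functional $\Lambda$ vanishes on $V=V_1\cdots V_K$. Then $\Lambda$ vanishes on $V\cdot\mathbb R[V_k]$ for all but at most $N-2$ indices $k$.*

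*Proof.* The spaces $U_0=\mathbb R1$ and $U_k=U_{k-1}V_k$ increase from dimension $1$ to dimension at most $N-1$. So $U_{k-1}V_k=U_{k-1}$ for all but at most $N-2$ indices. For such $k$, commutativity gives $VV_k=V$, and hence $V\cdot\mathbb R[V_k]=V$. ∎

**Theorem 1.** *Suppose two models with at most $m$ contexts, and possibly different logging policies, give the same law of $(A,R)$. Then $\tau_k=\tau_k'$ for all but at most $2m-2$ slots, and*

$$|v_\pi-v_\pi'|\le \frac{4(m-1)}K .$$

*For $K\ge4m$ neither bound can be improved, even if the logging policy and context probabilities are known.*

*Proof.* Let $J$ be the disjoint union of the positive-probability contexts of the two models. Put $c_y=w_y$ for the first model and $c_y=-w'_y$ for the second. For all $a$,

$$\sum_{y\in J}c_y\mu(a|y)=0,\qquad \sum_{y\in J}c_y\mu(a|y)p_y(a)=0.\tag{2}$$

*Step 1: the slates.* Partition $J$ into minimal nonempty sets $T_1,\dots,T_r$ on each of which the first identity holds. Apply Lemma 1 to $\mathbb R^{T_i}$, with $\Lambda(u)=\sum_{y\in T_i} c_yu_y$ and $V_k$ spanned by the vectors $(\mu_k(j|y))_{y\in T_i}$, $j\in[d_k]$.

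The algebra $\mathbb R[V_k]$ contains the indicator of each level set of $y\mapsto\mu_k(\cdot|y)$. Hence, for all but $|T_i|-2$ slots, each level set satisfies the first identity, and by minimality there is only one level set. (This is a case of the splitting theorem of Lovitz and Petrov, 2023.) So outside a set $S_1$ of at most $|J|-2r$ slots, all contexts in $T_i$ share a slot distribution $\nu_{k,i}$.

*Step 2: the rewards.* Summing the second identity over the actions in $S_1$ gives

$$\sum_{i=1}^r\Big(b_i+\sum_{k\notin S_1}\psi_{k,i}(a^k)\Big)\prod_{k\notin S_1}\nu_{k,i}(a^k)=0,\tag{3}$$

where $b_i=K\sum_{y\in T_i}c_y\mathbb E_y[p_y]$ and $\psi_{k,i}=\sum_{y\in T_i}c_y\tilde\phi_k(\cdot,y)$.

Now take the $2r$-dimensional algebra $(\mathbb R[\varepsilon]/\varepsilon^2)^r$ and $\Lambda(u+\varepsilon u')=\sum_i(b_iu_i+u_i')$. For $k\notin S_1$, let $V_k$ be spanned by

$$\xi_{k,j}=\big(\nu_{k,i}(j)\,(1+\varepsilon\psi_{k,i}(j))\big)_{i\in[r]},\qquad j\in[d_k].$$

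These sum to $1$ because $\psi_{k,i}$ has mean zero under $\nu_{k,i}$. Equation (3) says that $\Lambda$ vanishes on the product of the $V_k$. By Lemma 1, for all but $2r-2$ of these slots, $\Lambda(F(\xi_{k,j}))=0$ for every polynomial $F$.

Choose $F$ with $F(s)=0$ and $F'(s)=1/s$ at every $s\in\{\nu_{k,i}(j):i\in[r]\}$. We obtain $0=\sum_i\psi_{k,i}(j)=\tau_k(j)-\tau_k'(j)$. The two steps exclude at most $|J|-2\le2m-2$ slots, and (1) gives the bound on the values.

*Sharpness.* Let $N=2m-2$ and $\gamma\in(0,1)$. Let $(s_x,w_x)$ be the $m$-point Gauss quadrature for the Beta$(2\gamma,2-2\gamma)$ law, which is exact up to degree $N+1$. Use actions $\{0,1\}$, with $\mu_k(1|x)=s_x$ for $k\le N$ and $\mu_k(1|x)=1/2$ otherwise. Put

$$\phi_k^\pm=\tfrac12\pm(a^k-\tfrac12)\quad(k\le N),\qquad \phi_k^\pm=\tfrac12\pm\frac{N/2+2\gamma-(N+2)s_x}{K-N}\quad(k>N).$$

These lie in $[0,1]$ when $K\ge4m$, and

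$$p_x^\pm(a)=\tfrac12\pm\tfrac1K\Big(2\gamma+\sum_{k\le N}a^k-(N+2)s_x\Big).$$

By exactness of the quadrature, $\mathbb E[s_X|A]$ equals the Beta posterior mean $(2\gamma+\sum_{k\le N}A^k)/(N+2)$. So $\mathbb E[R|A]=1/2$ in both models. However, $\tau_k^\pm(1)=\pm(1-\gamma)$ for all $k\le N$, and the values of the all-ones slate differ by $2N(1-\gamma)/K$. Let $\gamma\to0$. ∎

The theorem does not say that the contexts can be recovered, and in general they cannot. It says that the failure to recover them can affect only a few slots.

## 4 A family of tournament estimators

We consider estimators $t=\frac1n\sum_ir_i\,g(a_i)$. The weight $g$ will apply PI on one block of slots, and use the other blocks to choose the context whose propensities to apply.

We work with a set $J$ of contexts, $2\le|J|\le2m$, and compute $\Sigma$ over $J$. For a set of slots $B$, let $\mu_{B,x}$ be the law of $A^B$ given $x$, and let $\bar\mu_B=\sum_{z\in J}\mu_{B,z}$. Define

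$$\|f\|^2=\sum_{z\in J}\mathbb E_z[f^2],\qquad \Delta_B^2(x,y)=\sum_a\frac{(\mu_{B,x}(a)-\mu_{B,y}(a))^2}{\bar\mu_B(a)},\qquad D_B^2=\sum_{k\in B}\Delta_k^2 ,$$

where a subscript $k$ stands for $\{k\}$. Both $\Delta_B$ and $D_B$ are pseudometrics, and $\Delta_B^2\le2$. For any function $f$ of $A^B$,

$$|\mathbb E_xf-\mathbb E_yf|\le\Delta_B(x,y)\|f\|,\qquad \sum_a\sqrt{\mu_{B,x}(a)\mu_{B,y}(a)}\le e^{-D_B^2(x,y)/4}.\tag{4}$$

The first inequality is Cauchy–Schwarz. The second follows by multiplying over slots the bound $\sum_j\sqrt{\mu_{k,x}(j)\mu_{k,y}(j)}\le1-\Delta_k^2(x,y)/4$.

We first find blocks that each distinguish contexts about as well as the whole slate does, once a few slots are set aside.

**Lemma 2.** *For $L\le2m$ there are a set $S$ of $\lesssim1$ slots and a partition $B_1,\dots,B_L$ of $[K]$ such that, with $\delta=D_{[K]\setminus S}$, for all $l,x,y$,*

$$D_{B_l}(x,y)\gtrsim\delta(x,y),\qquad \Delta_{B_l}(x,y)\gtrsim\min\{1,\delta(x,y)\}.$$

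*Proof.* We build $2L$ half-blocks by the round-robin rule of fair division. There is one player for each half-block and each pair $\{x,y\}$, so there are $N=2L\binom{|J|}2$ players. In cyclic order, each adds to its half-block the remaining slot with the largest $\Delta_k(x,y)$.

Let $S$ be the slots taken in the first round. A player values its pick at least as much as each of the at most $N$ slots taken in the next round. Hence $D_B^2\ge\delta^2/N$ for every half-block $B$, which gives the first claim.

Write a block as $B\cup B'$, and fix $x,y$ with $D=D_B(x,y)>0$. Put

$$s_k=\frac{\mu_{k,x}-\mu_{k,y}}{\bar\mu_k},\qquad u=\frac1D\sum_{k\in B}(s_k-\mathbb E_ys_k),\qquad u'=\frac{\mu_{B',x}}{\bar\mu_{B'}}\in[0,1].$$

Since $\|s_k\|^2=\mathbb E_xs_k-\mathbb E_ys_k=\Delta_k^2(x,y)$, we have $\mathbb E_yu=0$, $\mathbb E_xu=D$ and $\mathrm{Var}_z(u)\le1$. By (4), $|\mathbb E_zu|\le D_B(z,y)$.

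Also $\mathbb E_xu'\ge1/|J|$ by Cauchy–Schwarz, and $\mathbb E_z[u'^2]\le\mathbb E_zu'\le e^{-\delta^2(x,z)/(4N)}$ by (4). Finally, $D_B^2(z,y)\le2D^2+2\delta^2(x,z)+4|S|$.

As $u$ and $u'$ are independent in every context, $f=uu'$ satisfies $\mathbb E_xf-\mathbb E_yf\ge D/|J|$ and $\|f\|^2\lesssim1+D^2$. By (4), $\Delta_{B\cup B'}(x,y)\gtrsim\min\{1,D\}\gtrsim\min\{1,\delta(x,y)\}$. ∎

**Games.** When $\Delta_B(x,y)>0$, let

$$\ell^B_{xy}=\frac{f-\mathbb E_yf}{\Delta_B^2(x,y)},\qquad f=\frac{\mu_{B,x}-\mu_{B,y}}{\bar\mu_B}.$$

We read $\ell^B_{xy}$ as a signed probability that $x$ beats $y$ on block $B$. From $\|f\|=\Delta_B(x,y)$ and (4),

$$\ell^B_{xy}+\ell^B_{yx}=1,\quad \mathbb E_y\ell^B_{xy}=0,\quad \mathbb E_x\ell^B_{xy}=1,\quad \|\ell^B_{xy}\|\lesssim\frac1{\Delta_B(x,y)},\quad |\mathbb E_z\ell^B_{xy}|\le\frac{\Delta_B(z,y)}{\Delta_B(x,y)}.\tag{5}$$

Products of such mean-zero functions on disjoint coordinates are a standard device for mixtures (e.g., Vandermeulen and Scott, 2019). We arrange them so as to use few factors.

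**Tournaments.** Fix $0<h\le K^{-1/2}$. The *teams* are the connected components of the graph joining contexts with $\delta\le h$. Each team $T$ has diameter at most $|J|h$, and we choose a captain $x_T\in T$.

For each team $T$ and block $B_l$, give every context one or two lives, at most $L$ in total. While both $T$ and $J\setminus T$ have a living member, the first living member of each side plays on the next unused block other than $B_l$. The outcome "$x$ beats $y$" has weight $\ell^B_{xy}$ and costs $y$ one life. There are at most $L-1$ games, so the blocks suffice.

The weight $W_\omega$ of a complete history $\omega$ is the product of the weights of its outcomes. By (5), $\sum_\omega W_\omega=1$. Let $W_{T,l}$ be the total weight of the histories won by $T$, so that $W_{T,l}=1$ if $T=J$. Our weight function is

$$g=1+\sum_{T,l}U_{T,l}W_{T,l},\qquad U_{T,l}=\sum_{k\in B_l\setminus S}(Y_{k,x_T}-1).\tag{6}$$

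**Lemma 3.** *Let $e_y=\sum_{T,l}\mathbb E_y[U_{T,l}]\,\mathrm{Cov}_y(W_{T,l},p_y)$. For every $y\in J$,*

$$\big|\mathbb E_y[g\,p_y]-v_y-e_y\big|\lesssim\frac1K+\sqrt\Sigma\,h,\qquad \mathbb E_y[g^2]\lesssim\Sigma\,h^{-2(L-1)}.$$

*Moreover, $\mathrm{Cov}_y(W_{T,l},p_y)=0$ if $y$ starts that tournament with two lives.*

*Proof.* We have

$$W_{T,l}-\mathbb 1\{y\in T\}=\pm\sum_{\omega\text{ lost by the side of }y}W_\omega.\tag{7}$$

In these histories $y$ loses all its lives, and each loss contributes an independent factor with $\mathbb E_y$-mean zero. Hence $\mathbb E_yW_{T,l}=\mathbb 1\{y\in T\}$. If there are two such factors, any single slot is independent of at least one of them. Additivity then gives $\mathbb E_y[W_\omega p_y]=0$, which proves the last claim.

*Mean.* The functions $U=U_{T,l}$ and $W=W_{T,l}$ use disjoint slots, so additivity gives

$$\mathbb E_y[UWp_y]=\mathbb E_y[Up_y]\,\mathbb E_y[W]+\mathbb E_y[U]\,\mathrm{Cov}_y(W,p_y).$$

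Let $x$ be the captain of the team of $y$, and write $\tilde\phi_k=\tilde\phi_k(A^k,y)$. Summing over $T$ and $l$,

$$\mathbb E_y[gp_y]-e_y=\mathbb E_y[p_y]\Big(1+\sum_{k\notin S}(\mathbb E_yY_{k,x}-1)\Big)+\frac1K\sum_{k\notin S}\mathbb E_y[Y_{k,x}\tilde\phi_k].$$

Compare this with $v_y=\mathbb E_y[p_y]+\frac1K\sum_k\mathbb E_x[Y_{k,x}\tilde\phi_k]$. Since $\mathbb E_xY_{k,x}=1$ and $|\tilde\phi_k|\le1$, (4) bounds the difference by $|S|/K+2\sum_{k\notin S}\Delta_k(x,y)\|Y_{k,x}\|$. For any $x,y\in J$, Cauchy–Schwarz gives

$$\sum_{k\notin S}\Delta_k(x,y)\|Y_{k,x}\|\le\sqrt{|J|\Sigma}\;\delta(x,y).\tag{8}$$

For teammates $\delta(x,y)\le|J|h$, and the first bound follows.

*Second moment.* By (4) and (8),

$$|\mathbb E_yU|\lesssim\sqrt\Sigma\,\delta(x_T,y),\qquad \mathbb E_y[U^2]\lesssim\Sigma\,(1+\delta^2(x_T,y)).\tag{9}$$

Opponents are more than $h$ apart, so every game has $\|\ell\|\lesssim1/h$ by Lemma 2 and (5). Thus $\mathbb E_y[W^2]\lesssim h^{-2(L-1)}$, which suffices if $\delta(x_T,y)\le|J|+1$.

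Otherwise $y$ is at distance at least $1$ from every member of $T$. Each history won by $T$ then contains a game lost by $y$ with $\|\ell\|\lesssim1$. So $\mathbb E_y[W^2]\lesssim h^{-2(L-2)}$, while $1+\delta^2\le3K\le3h^{-2}$. In both cases $\mathbb E_y[U^2W^2]=\mathbb E_y[U^2]\,\mathbb E_y[W^2]\lesssim\Sigma h^{-2(L-1)}$. The sum (6) has $\lesssim1$ terms. ∎

## 5 Bayes risk

The Bayes risk of an estimator is its MSE averaged over a prior on the rates $p$. Vlassis et al. (2021a) exploit knowledge of a constant prior mean $\bar P$. The priors below have $\bar P=1/2$, so this knowledge cannot improve the worst-case rate. The construction uses moment matching, as in the mixture lower bounds cited in Section 1.

**Lemma 4.** *Let $K\ge4m$ and $M\ge17$. For every $n$ there are a logging policy and a target policy with mean divergence at most $M$, context probabilities, and a prior with constant mean $1/2$, under which every estimator has Bayes risk*

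$$\gtrsim\min\{1,\;K^{-2}+KM\,n^{-1/(2m-1)}\}.$$

*Proof.* It suffices to obtain the two terms separately. Actions are binary and the target is the all-ones slate.

For the first term, use the example in Theorem 1 with two contexts and $\gamma=1/2$. Its nodes are $\frac12\pm\frac1{2\sqrt3}$, so $\alpha_k<17$. The two models have the same logs, and their values differ by $2/K$. The uniform prior on them has Bayes risk at least $K^{-2}$.

For the second term, put

$$q=\frac2{1+M},\qquad \theta^2=\min\Big\{1,\frac Kq\,n^{-1/(2m-1)}\Big\},\qquad \sigma_x=\frac{x-1}{m-1}.$$

Let $\mu_\sigma$ be the product of Bernoulli laws with mean $q(1+\theta\sigma/K)$. Context $x$ has probability $1/m$ and logs with $\mu_{\sigma_x}$, whose slot mean $q_x$ lies in $[q,2q]$. Hence $1+\alpha_k\le2/q=1+M$.

For a polynomial $F$, the residue theorem on a contour enclosing $[0,1]$ gives

$$\frac1{2\pi i}\oint\frac{F(\sigma)\,d\sigma}{\prod_x(\sigma-\sigma_x)^2}=\sum_x\big(b_xF(\sigma_x)+b_x'F'(\sigma_x)\big).\tag{10}$$

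Here $b_x,b'_x$ depend only on $m$, $b_x'=\prod_{y\ne x}(\sigma_x-\sigma_y)^{-2}>0$, and $\sum_xb_x=0$. Define

$$\phi_k^\pm(a^k,x)=\frac12\pm\kappa\Big(b_x+b_x'\,\theta q\,\frac{a^k-q_x}{q_x(1-q_x)}\Big).$$

For a small enough $\kappa$ depending only on $m$, these lie in $[1/4,3/4]$. The two values differ by $\frac{2\kappa\theta}m\sum_xb_x'q/q_x\gtrsim\kappa\theta$.

Differentiating $\mu_\sigma$ in $\sigma$ shows that the two laws of the logs satisfy

$$P^\pm(A=a,R=1)=\tfrac12P(A=a)\pm\tfrac\kappa m\Psi(a),$$

where $\Psi(a)$ is (10) applied to $F(\sigma)=\mu_\sigma(a)$. Since $P(A=a)\ge\mu_0(a)/m$, we get $\chi^2(P^+\|P^-)\lesssim\kappa^2\sum_a\Psi(a)^2/\mu_0(a)$.

Let $\varrho^2=K/(q\theta^2)\ge4$. For complex $\sigma$ with $|\sigma|=\varrho$,

$$\sum_a\frac{|\mu_\sigma(a)|^2}{\mu_0(a)}=\Big(1+\frac{|\sigma|^2\theta^2q}{K^2(1-q)}\Big)^K\le e^2 .$$

Taking this circle as the contour and using Minkowski's inequality, $\sum_a\Psi(a)^2/\mu_0(a)\lesssim\varrho^{-(4m-2)}\le1/n$. After decreasing $\kappa$, the two $n$-sample laws are within total variation $1/2$. By Le Cam's two-point bound, the uniform prior on the two models has Bayes risk $\gtrsim\theta^2$. ∎

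Lemmas 3 and 4 together give our main result.

**Theorem 2.** *For every known logging policy and every target policy, some estimator (6), clipped to $[0,1]$, satisfies*

$$\mathrm{MSE}\lesssim\min\{1,\;K^{-2}+K(1+M)\,n^{-1/(2m-1)}\}$$

*for all rewards and context probabilities. For $K\ge4m$ and $M\ge17$, this is the order of the minimax risk, and of the least favorable Bayes risk, in the worst case over pairs of policies with mean divergence at most $M$.*

*Proof.* Take $J=[m]$ and $L=2m-1$. In the tournaments of team $T$, give the captain $x_T$ one life and every other context two. Then $e_y=0$ for all $y$: the covariance vanishes if $y\ne x_T$, and $\mathbb E_y[U_{T,l}]=0$ if $y=x_T$. Lemma 3 gives

$$\mathrm{MSE}\lesssim K^{-2}+\Sigma h^2+\frac{\Sigma\,h^{-(4m-4)}}n .$$

Choose $h=n^{-1/(4m-2)}$. If this exceeds $K^{-1/2}$, then $\Sigma h^2>1$ and clipping already gives the bound. Lemma 4 gives the converse. ∎

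The three parts of the bound have distinct sources. The term $K^{-2}$ is the identification limit of Theorem 1. The factor $KM$ is the variance of PI. The exponent counts lives: one loss cancels a context's mean reward, and a second cancels its slot effects. Already with two hidden contexts, the worst-case sample size grows from $K$ to $K^3$.

This cost comes from nearly identical contexts. A constant amount of total separation restores both the unbiasedness and the variance order of PI.

**Proposition 1.** *There is a constant $C_m$ such that, if the logging policy is known and $\sum_k\|\mu_k(\cdot|x)-\mu_k(\cdot|y)\|_1^2\ge C_m$ for all $x\ne y$, then some unbiased estimator has variance $\lesssim\Sigma/n$.*

*Proof.* Apply Lemma 2 with $L=2m-1$. Since $\|\mu_{k,x}-\mu_{k,y}\|_1^2/m\le\Delta_k^2\le2$, a large enough $C_m$ gives $\delta(x,y)\ge1$ for all $x\ne y$. On a block $B$, redefine

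$$\ell_{xy}=\frac{u-\mathbb E_yu}{\mathbb E_xu-\mathbb E_yu},\qquad u=\frac{\mu_{B,x}}{\mu_{B,x}+\mu_{B,y}}.$$

The denominator is at least $\Delta_B^2(x,y)/2\gtrsim1$, so $|\ell_{xy}|\lesssim1$. By (4) and Lemma 2, $\mathbb E_y[\ell_{xy}^2]\lesssim\mathbb E_yu\le e^{-c\delta^2(x,y)}$ with $c\gtrsim1$. Let

$$g=1+\sum_{x,l}\Big(\sum_{k\in B_l}(Y_{k,x}-1)\Big)\prod_{y\ne x}\ell_{xy}\ell'_{xy},$$

where the $2m-2$ factors $\ell,\ell'$ use the distinct blocks other than $B_l$. As in Lemma 3, $\mathbb E_y[gp_y]=\mathbb E_y\big[(1+\sum_k(Y_{k,y}-1))p_y\big]=v_y$. The second bound in (9) still holds with the slots of $S$ included. So each term has second moment $\lesssim\Sigma(1+\delta^2(x,y))e^{-c\delta^2(x,y)}\lesssim\Sigma$ in context $y$. ∎

## 6 Unknown logging policy

Now suppose we know only $m$ and a number $\beta$ with $Y_{k,x}\le\beta$ for all $k,x$. Call such models admissible. Write $\zeta^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ for the squared Hellinger distance. A single-elimination tournament gives a stable version of Theorem 1.

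**Lemma 5.** *If two admissible models have laws of $(A,R)$ at distance $\zeta$, then*

$$|v_\pi-v_\pi'|\lesssim K^{-1}+\beta\sqrt K\,\zeta^{1/(2m)}.$$

*Proof.* Let $J$ be the disjoint union of the two sets of $m$ contexts, with signed weights $c_y$ as in (2). Then $\Sigma\le K\beta^2$. By Cauchy–Schwarz, every function $f$ of the slate satisfies

$$\Big|\sum_yc_y\mathbb E_yf\Big|\lesssim\zeta\|f\|,\qquad \Big|\sum_yc_y\mathbb E_y[fp_y]\Big|\lesssim\zeta\|f\|.\tag{11}$$

Take $L=2m$ and give every context one life. Lemma 3 and (11) give

$$|v_\pi-v_\pi'|\lesssim K^{-1}+\sqrt\Sigma\,h+\sqrt\Sigma\,\zeta h^{-(2m-1)}+\sum_y|c_ye_y|.\tag{12}$$

To bound $e_y$, fix $T$, $l$ and a history $\omega$ in (7). In it, $y$ loses exactly one game, say to $y'$ with weight $\ell$. By additivity,

$$\mathrm{Cov}_y(W_\omega,p_y)=\mathrm{Cov}_y(\ell,p_y)\,\Pi,$$

where $\Pi$ is the product of the $\mathbb E_y$-means of the other games' weights.

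One of $y,y'$ lies in $T$, and $\delta(y,y')>h$, so $\delta(x_T,y)\lesssim\delta(y,y')$. Also $\mathrm{Var}_y(p_y)\le1/K$ and $\delta^2\le2K$. By (5), (9) and Lemma 2,

$$\big|\mathbb E_y[U_{T,l}]\,\mathrm{Cov}_y(\ell,p_y)\big|\lesssim\frac{\sqrt\Sigma\;\delta(y,y')}{\sqrt K\,\min\{1,\delta(y,y')\}}\lesssim\sqrt\Sigma .$$

Next assign a distinct block $B(z)$ to each $z\ne y$. If $z$ loses a game in $\omega$, use the block of that game. By (5), this game contributes a factor of size $\lesssim\Delta_{B(z)}(y,z)/h$ to $\Pi$. If $z$ never loses, use any block not yet assigned. Such a $z$ is on the side opposite to $y$, so $\Delta_{B(z)}(y,z)/h\gtrsim1$. Therefore

$$|\Pi|\lesssim h^{-(2m-1)}\prod_{z\ne y}\Delta_{B(z)}(y,z).$$

If the last product is nonzero, apply (11) to $f=\prod_{z\ne y}\ell^{B(z)}_{yz}$. This function has mean $1$ under $y$ and mean $0$ under every other context. Hence $|c_y|\prod_{z\ne y}\Delta_{B(z)}(y,z)\lesssim\zeta$.

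Summing over histories, teams and blocks gives $|c_ye_y|\lesssim\sqrt\Sigma\,\zeta h^{-(2m-1)}$. Put $h=\zeta^{1/(2m)}$ in (12). If this exceeds $K^{-1/2}$ the claim is trivial, and if $\zeta=0$ it follows from Theorem 1. ∎

**Theorem 3.** *Let $Q=\sum_kd_k$. There is an estimator, using neither contexts nor propensities, that satisfies in every admissible model*

$$\mathrm{MSE}\lesssim K^{-2}+K\beta^2\Big(\frac{Q\log(2nQ)}n\Big)^{1/(2m)}.$$

*Proof.* We use the following theorem of Le Cam and Birgé (see Birgé, 2006). For any finite family $\mathcal N$ of distributions, some estimator $\hat P\in\mathcal N$ based on $n$ i.i.d. draws satisfies, for every $P$ and an absolute constant $C$,

$$\mathbb E\,\zeta^2(P,\hat P)\le C\Big(\min_{P'\in\mathcal N}\zeta^2(P,P')+\frac{1+\log|\mathcal N|}n\Big).$$

A model $(w,\mu,\phi)$ has at most $3mQ$ parameters in $[0,1]$. By coupling, the total variation distance between two laws of $(A,R)$ is at most the $\ell_1$ distance between their parameters.

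Divide the parameter cube into cells of side $1/(3mQn)$, and keep one admissible model from each cell that contains one. Every admissible law is then within $\zeta^2\le2/n$ of this family, and $\log|\mathcal N|\lesssim Q\log(2nQ)$. Output the value of a kept model with law $\hat P$. Lemma 5 and Jensen's inequality give the bound. ∎

For bounded slot sizes, a fixed $\beta\ge9$ and a fixed small error, $O(K^{2m+1}\log K)$ samples therefore suffice, while Lemma 4 shows that order $K^{2m-1}$ is necessary. We have not closed this gap.

## 7 Conclusions

Factorized logging and additive rewards permit slate OPE even when the contexts have been discarded and cannot be reconstructed. With $m$ hidden contexts, the worst-case ambiguity in the value is exactly $4(m-1)/K$. For a known logging policy, the worst-case sample complexity is that of PI raised to the power $2m-1$, and it returns to that of PI when the contexts are separated.

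The exact exponent for an unknown logging policy remains open. Our estimators are designed for their statistical rates: their constants grow quickly with $m$, the estimator of Theorem 3 is not computationally efficient, and we have not tested them numerically. Another direction is the pairwise reward model of Vlassis et al. (2021a), where three losses would be needed to cancel a context.
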